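\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{exam}[theo]{Example}
\renewcommand{\thetheo}{\arabic{section}.\arabic{theo}}
\renewcommand{\labelenumi}{{\it\roman{enumi}})}
\newcommand{\BBR}{\mathbb{R}}
\newcommand{\BBC}{\mathbb{C}}
\newcommand{\BBZ}{\mathbb{Z}}
\newcommand{\BBN}{\mathbb{N}}
\newcommand{\BBT}{\mathbb{T}}
\newcommand{\SA}{\mathcal{A}}
\newcommand{\SD}{\mathcal{D}}
\newcommand{\SG}{\mathcal{G}}
\newcommand{\SI}{\mathcal{I}}
\newcommand{\SK}{\mathcal{K}}
\newcommand{\SO}{\mathcal{O}}
\newcommand{\isdef}{\triangleq}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\real}{\operatorname{Re}}

\title{Identifiability of a Discrete-Time, Time-Delayed\\ Lur'e Model from Its Instability Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
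\maketitle

\begin{abstract}
The linearization of a time-delayed Lur'e model loses stability at a threshold gain that depends on the delay.
This paper asks whether these thresholds determine the plant when no frequency or amplitude is measured.
The model has an integer delay, a washout filter, and a strictly proper, asymptotically stable rational plant with no zeros on the unit circle.
Within this class, the sequence of thresholds determines the plant if and only if it is not constant.
In that case, every infinite set of delays whose thresholds differ from the large-delay limit suffices, and $2n+1$ plant-dependent delays suffice among plants of order at most $n$.
The sequence is constant exactly when the peaks of the frequency response define a covering system of congruences, which is impossible below order 7 and occurs at order 7.
On compact sets of fixed-order plants with nonconstant thresholds, the plant is a H\"older continuous function of finitely many thresholds.
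The main tool is a theorem of Maurin, Bombieri, Masser, and Zannier on multiplicative relations along algebraic curves.
\end{abstract}

\section{Introduction}

The instability threshold of a feedback loop is the smallest positive gain at which the linearized loop is not asymptotically stable.
It is among the coarsest data that a loop can provide, since locating it requires only observing whether small perturbations decay.
Together with the period of the resulting oscillation, this gain is used for controller tuning in \cite{ZN}, and relay feedback is used to estimate both quantities in \cite{AH}.
Additional points of the Nyquist plot are obtained in \cite{LEL} by inserting a known delay.
The dependence of the onset frequency on the delay is used in \cite{IG} to distinguish bandpass from lowpass feedback.
All of these methods measure the frequency of the oscillation.

A discrete-time, time-delayed Lur'e model of self-excited systems is introduced by Paredes, Islam, Kouba, and Bernstein in \cite{PIKB}.
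Its loop consists of a gain $\alpha$, a plant $G=N/D$, a delay of $d$ steps, the washout filter $W(z)\isdef(z-1)/z$, and a saturation.
In the version with bias generation, a constant external input takes the place of $\alpha$.
The linearized loop has the characteristic polynomial
\begin{equation}\label{eq:p}
p_{d,\alpha}(z)\isdef z^{d+1}D(z)-\alpha(z-1)N(z).
\end{equation}
Let $\SG$ be the class of plants considered in \cite{PIKB}, namely, the real, rational, strictly proper, asymptotically stable SISO transfer functions with no zeros on the unit circle, and let $\alpha_d(G)$ be the threshold at delay $d$.
Theorem 2.2 of \cite{PIKB} shows that $\alpha_d(G)$ converges as $d\to\infty$ to the reciprocal $\alpha_\infty(G)$ of the peak gain of $GW$.
Conditions under which instability of the linearization yields a bounded, nonconvergent response are given in \cite{PIKB2}.

This paper studies the inverse problem: \emph{do the numbers $\alpha_0(G),\alpha_1(G),\ldots$ determine $G$?}
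Each of them is attained at an unknown frequency, so that the problem is not one of interpolation.
Call a delay $d$ \emph{informative} if $\alpha_d(G)\ne\alpha_\infty(G)$.
For plants in $\SG$, the answer has four parts.
\begin{enumerate}
\item The thresholds at any infinite set of informative delays, however sparse, determine $G$ among plants of all orders. Consequently, the whole sequence determines $G$ if and only if it is not constant (Theorem \ref{th:rigid}).
\item Among plants of order at most $n$, it suffices to use $2n+1$ suitably chosen delays from such a set. For almost every plant of order $n$, fewer than $2n$ never suffice (Theorem \ref{th:count}).
\item On a compact set of plants of order $n$ with nonconstant thresholds, one finite set of delays works for all of the plants, with a H\"older error bound (Theorem \ref{th:holder}).
\item The sequence is constant if and only if certain residue classes attached to the peaks of $|GW|$ cover the integers (Lemma \ref{lem:basic}). The smallest order at which this occurs is 7 (Theorem \ref{th:seven}).
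\end{enumerate}
The delays and constants in {\it ii}) and {\it iii}) are shown to exist but are not computed.
The simplest plants already have both kinds of delay.

\begin{exam}\label{ex:first}
Let $G(z)=K/(z+p)$, where $K>0$ and $p\in(-1,1)$.
As found in \cite{PIKB} for $K=1$, the gain of $GW$ peaks at $z=-1$, and $\alpha_\infty(G)=(1-p)/(2K)$.
Since $G(-1)W(-1)<0$, Lemma \ref{lem:basic} below gives $\alpha_d(G)=\alpha_\infty(G)$ for all odd $d$.
Hence, all of these plants with the same ratio $(1-p)/K$ have the same thresholds at the odd delays.
On the other hand, $p_{0,\alpha}(z)=z^2+(p-\alpha K)z+\alpha K$, so that $\alpha_0(G)=1/K$.
Therefore, $K=1/\alpha_0(G)$ and $p=1-2\alpha_1(G)/\alpha_0(G)$.
\hfill$\diamond$
\end{exam}

The idea behind {\it i}) is that a threshold shared by two plants imposes three equations, one on the magnitudes and two on the phases, on two unknown frequencies.
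The magnitude equation defines an algebraic curve that does not depend on the delay, and the phase equations are two multiplicative relations at a point of this curve.
Such points are unlikely intersections in the sense of \cite{BMZ99,Maurin,BMZ08}.
Results of this type are applied to common divisors of polynomial sequences in \cite{AR,Ostafe} and to the rigidity of hyperbolic Dehn fillings in \cite{Jeon}, and these works are the closest in method.
In the present setting, the exceptional curves are classified by using the fact that the washout filter supplies the only zero of the loop on the unit circle.

Section II establishes basic properties of the thresholds.
Sections III and IV treat infinitely and finitely many delays, respectively.
Section V is devoted to plants with constant thresholds.

Let $\BBN\isdef\{0,1,\ldots\}$ and $\BBC^\times\isdef\BBC\backslash\{0\}$, and let $\BBT$ be the unit circle.
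The largest modulus of a root of the polynomial $p$ is $\spr(p)$.
In writing $G=N/D$, the polynomials are coprime and $D$ is monic, and the order of $G$ is $\deg D$.
The set of plants in $\SG$ of order at most $n$ is $\SG_n$.
For $x\in(\BBC^\times)^r$ and $a\in\BBZ^r$, define $x^a\isdef x_1^{a_1}\cdots x_r^{a_r}$.

\section{Thresholds of the Linearized Model}

Let $G\in\SG$ and $P\isdef GW$.
The polynomial \eqref{eq:p} is monic, $\spr(p_{d,0})<1$, and at least one coefficient is unbounded as $\alpha\to\infty$.
By continuity of the roots, the \emph{threshold}
\begin{equation}
\alpha_d(G)\isdef\min\{\alpha>0\colon \spr(p_{d,\alpha})\ge1\}
\end{equation}
exists for all $d\in\BBN$, and it is the smallest $\alpha>0$ for which
\begin{equation}\label{eq:cross}
\alpha P(z)=z^d
\end{equation}
has a solution $z\in\BBT$.
For large $d$, it is the number $\alpha_{d,\rm u}$ of \cite{PIKB}.
The negative threshold $\alpha_{d,\rm l}$ of \cite{PIKB} is $-\alpha_d(-G)$, and so it needs no separate treatment.

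Define $\alpha_\infty(G)\isdef1/\max_\BBT|P|$, and call $\zeta\in\BBT$ a \emph{peak} of $G$ if the maximum is attained at $\zeta$.
For each peak $\zeta$, define
\begin{equation}
\SD_\zeta\isdef\{d\in\BBZ\colon \alpha_\infty(G)P(\zeta)=\zeta^d\}.
\end{equation}
Note that $\SD_{\bar\zeta}=\SD_\zeta$.
If $\zeta$ is a root of unity of order $q$, then $\SD_\zeta$ is either empty or a residue class modulo $q$.
Otherwise, $\SD_\zeta$ has at most one element.
We call $G$ a \emph{covering plant} if those sets $\SD_\zeta$ that are residue classes have union $\BBZ$, that is, if they form a covering system \cite{Erdos}, with repeated moduli allowed.
Let $\SI(G)\subseteq\BBN$ be the set of informative delays.

Statement {\it i}) of the next result is from \cite[Theorem 2.2]{PIKB}; a short proof is included.

\begin{lem}\label{lem:basic}
Let $G\in\SG_n$. Then:
\begin{enumerate}
\item $\alpha_d(G)\ge\alpha_\infty(G)$ for all $d\in\BBN$, and $\alpha_d(G)\to\alpha_\infty(G)$ as $d\to\infty$.
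\item $G$ has at most $n$ peaks.
\item $\alpha_d(G)=\alpha_\infty(G)$ if and only if $d\in\SD_\zeta$ for some peak $\zeta$.
\item The function $d\mapsto\alpha_d(G)$ takes each value only finitely many times on $\SI(G)$.
\item If $G$ is a covering plant, then $\alpha_d(G)=\alpha_\infty(G)$ for all $d\in\BBN$. Otherwise, $\SI(G)$ is infinite, and the thresholds take infinitely many values.
\end{enumerate}
\end{lem}

{\bf Proof.}
The inequality in {\it i}) follows by taking moduli in \eqref{eq:cross}.
Since $P(1)=0$, there is a peak $e^{\jmath\theta_0}$ with $\theta_0\in(0,2\pi)$.
Let $J\subset(0,2\pi)$ be a compact interval with $\theta_0$ in its interior, and let $\varphi$ be a continuous argument of $P(e^{\jmath\theta})$ on $J$.
For all large $d$, the function $d\theta-\varphi(\theta)$ changes by more than $2\pi$ across $J$, and thus \eqref{eq:cross} holds with $z=e^{\jmath\theta}$ and $\alpha=1/|P(e^{\jmath\theta})|$ for some $\theta\in J$.
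Shrinking $J$ yields the limit.

To prove {\it ii}), note that the peaks are the zeros on $\BBT$ of $|D(z)|^2-\alpha_\infty(G)^2|(z-1)N(z)|^2$.
This is a nonnegative trigonometric polynomial of degree at most $n$ that is positive at $z=1$.
It has at most $2n$ zeros counting multiplicity, and each has even multiplicity.

If \eqref{eq:cross} holds with $\alpha=\alpha_\infty(G)$ and $z\in\BBT$, then $z$ is a peak, which yields {\it iii}).
Statement {\it iv}) follows from {\it i}), and the first part of {\it v}) follows from {\it iii}).
Finally, if finitely many residue classes do not cover $\BBZ$, then their complement contains a residue class, from which the remaining sets $\SD_\zeta$ remove only finitely many elements.
Hence $\SI(G)$ is infinite, and {\it iv}) completes the proof.
\hfill$\square$

\section{Plants with Infinitely Many Common Thresholds}

We use the following theorem, which extends \cite{BMZ99}.
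It is due to Maurin \cite{Maurin} over the algebraic numbers and to Bombieri, Masser, and Zannier \cite{BMZ08} over $\BBC$.
It is stated in this form in \cite[Lemma 2.3]{Ostafe}.

\begin{theo}\label{th:mbmz}
Let $r\ge2$, and let $C\subset(\BBC^\times)^r$ be an irreducible algebraic curve.
Assume that there is no nonzero $a\in\BBZ^r$ such that $x^a=1$ for all $x\in C$.
Then, there are only finitely many $x\in C$ for which there exist linearly independent $a,b\in\BBZ^r$ with $x^a=x^b=1$.
\end{theo}

Complex coefficients are needed in Section IV, and so we begin with a complex rational function $P$ that has a simple zero at $1$.
Define
\begin{equation}
M_P(z)\isdef P(z)P(1/z),\quad F_P(z)\isdef\frac{P(z)}{P(1/z)},
\end{equation}
and let $U_P$ be the set of $z\in\BBC^\times$ at which $P(z)$ and $P(1/z)$ are finite and nonzero.
The simple zero implies that $M_P$ is nonconstant and that
\begin{equation}\label{eq:atone}
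M_P(1)=0,\quad F_P(1)=-1.
\end{equation}
Let $Q$ be another such function, and define the curve
\begin{equation}
\Gamma\isdef\{(z,w)\in U_P\times U_Q\colon M_P(z)=M_Q(w)\}.
\end{equation}
Both coordinate projections of $\Gamma$ have finite fibers.
For $d,e\in\BBN$, a point $(z,w)\in\Gamma$ is a \emph{match of type $(d,e)$} if
\begin{equation}\label{eq:match}
F_P(z)=z^{2d},\quad F_Q(w)=w^{2e}.
\end{equation}
A match $(z,w)$ is \emph{structured} if there exist coprime nonzero integers $k,l$ such that
\begin{equation}\label{eq:struct}
M_P(zt^k)=M_Q(wt^l)
\end{equation}
as rational functions of $t$. Otherwise, it is \emph{sporadic}.

\begin{lem}\label{lem:sporadic}
Let $P$ and $Q$ be complex rational functions, each with a simple zero at $1$.
Then, the set of sporadic matches of all types is finite.
\end{lem}

{\bf Proof.}
It suffices to consider one irreducible component $X$ of $\Gamma$.
The coordinates $z$ and $w$ are nonconstant on $X$.

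First, consider the case where a nontrivial monomial in $z$ and $w$ is identically $1$ on $X$.
Both of its exponents are nonzero.
Dividing them by their greatest common divisor yields coprime nonzero $k,l$ such that $z^lw^{-k}$ takes finitely many values on $X$ and thus is constant.
For each $(z_0,w_0)\in X$, it follows that $X\subseteq\{(z_0t^k,w_0t^l)\colon t\in\BBC^\times\}$.
Hence, $M_P(z_0t^k)=M_Q(w_0t^l)$ for infinitely many $t$, and therefore identically.
In this case, $X$ contains no sporadic match.

Next, consider the case where there is no such monomial.
The functions $z$, $w$, $F_P(z)$, and $F_Q(w)$ are regular and nowhere zero on $X$.
The multiplicative group that they generate is the product of a finite group, whose order we denote by $\tau$, and a free abelian group with a basis $u_1,\ldots,u_r$.
Letting $u\isdef(u_1,\ldots,u_r)$, there exist $a,b,f,g\in\BBZ^r$ such that, on $X$,
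\begin{equation*}
z^\tau=u^a,\ \ w^\tau=u^b,\ \ F_P(z)^\tau=u^f,\ \ F_Q(w)^\tau=u^g.
\end{equation*}
By assumption, $a$ and $b$ are linearly independent, and thus $r\ge2$.
The first two identities show that $u\colon X\to(\BBC^\times)^r$ has finite fibers.
The Zariski closure $C$ of $u(X)$ is therefore an irreducible curve.
Since $u_1,\ldots,u_r$ are multiplicatively independent, $C$ satisfies the assumption of Theorem \ref{th:mbmz}.

At a match of type $(d,e)$ in $X$, \eqref{eq:match} implies that
\begin{equation}
u^{2da-f}=u^{2eb-g}=1.
\end{equation}
Choose a nonzero $2\times2$ minor $\Delta$ of the matrix $[a\ \ b]$.
The corresponding minor of $[2da-f\ \ \ 2eb-g]$ is $4de\Delta+O(d+e+1)$.
Hence, there exists $d_*$ such that $2da-f$ and $2eb-g$ are linearly independent whenever $d,e\ge d_*$.
By Theorem \ref{th:mbmz}, these types together account for only finitely many points of $X$.

Finally, let $d<d_*$.
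By \eqref{eq:atone}, the equation $F_P(z)=z^{2d}$ fails at $z=1$.
It thus has finitely many solutions $z$, each of which belongs to finitely many points of $\Gamma$.
The same argument applies to each $e<d_*$.
\hfill$\square$

\medskip

For plants in $\SG$, the structured matches have a simple form.

\begin{lem}\label{lem:struct}
Let $G,H\in\SG$, and let $(z,w)$ be a structured match of $P\isdef GW$ and $Q\isdef HW$.
Then, $w\in\{z,1/z\}$, and $|G|=|H|$ on $\BBT$.
\end{lem}

{\bf Proof.}
Let $k,l$ be as in \eqref{eq:struct}, choose $t_0$ such that $zt_0^k=1$, and define $\eta\isdef wt_0^l$.
Replacing $t$ by $t_0t$ gives
\begin{equation}\label{eq:eta}
M_P(t^k)=M_Q(\eta t^l).
\end{equation}
Since $M_P$ and $M_Q$ are invariant under inversion of the argument, \eqref{eq:eta} implies that
\begin{equation*}
M_Q(\eta t^l)=M_P(t^{-k})=M_Q(\eta t^{-l})=M_Q(\eta^{-1}t^l).
\end{equation*}
Hence, $M_Q(\eta^2x)=M_Q(x)$ for all $x$.
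By \eqref{eq:atone}, every power of $\eta^2$ is a zero of $M_Q$, and thus $\eta$ is a root of unity.

On $\BBT$, the functions $M_P=|P|^2$ and $M_Q=|Q|^2$ vanish only at $1$.
Setting $t=1$ in \eqref{eq:eta} thus gives $\eta=1$.
The two sides of \eqref{eq:eta} then have $|k|$ and $|l|$ distinct zeros on $\BBT$, respectively.
Since $k$ and $l$ are coprime, $|k|=|l|=1$.
Therefore, $M_P=M_Q$, and $w=t_0^{-l}\in\{z,1/z\}$.
\hfill$\square$

\medskip

For $G\in\SG$ and $P\isdef GW$, let $\SA_d(G)$ be the set of $\alpha>0$ for which there exists $z\in\BBC^\times$, not necessarily on $\BBT$, such that
\begin{equation}\label{eq:two}
\alpha P(z)=z^d,\quad \alpha P(1/z)=z^{-d}.
\end{equation}
Conjugating \eqref{eq:cross} shows that $\alpha_d(G)\in\SA_d(G)$.
Note that \eqref{eq:two} implies that $z\in U_P$, $M_P(z)=\alpha^{-2}$, and $F_P(z)=z^{2d}$.
Consequently, each $\alpha\in\SA_d(G)\cap\SA_e(H)$ has an \emph{associated match} $(z,w)$ of type $(d,e)$, obtained by choosing a solution of \eqref{eq:two} for each plant.
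Distinct values of $\alpha$ yield distinct values of $z$.

\begin{lem}\label{lem:gains}
Let $G,H\in\SG_n$ be distinct, and define $\SA\isdef\bigcup_{d\in\BBN}[\SA_d(G)\cap\SA_d(H)]$. Then:
\begin{enumerate}
\item Fewer than $2n$ numbers $\alpha$ belong to some $\SA_d(G)\cap\SA_d(H)$ with a structured associated match.
\item $\SA$ is finite.
\end{enumerate}
\end{lem}

{\bf Proof.}
Let $(z,w)$ be a structured match associated with $\alpha\in\SA_d(G)\cap\SA_d(H)$.
Lemma \ref{lem:struct} implies that $w\in\{z,1/z\}$.
In both cases, \eqref{eq:two} for $H$ gives $\alpha H(z)W(z)=z^d=\alpha G(z)W(z)$.
Hence, $z$ is a finite zero of $G-H$, whose numerator has degree less than $2n$.
This proves {\it i}), and {\it ii}) follows from {\it i}) and Lemma \ref{lem:sporadic}.
\hfill$\square$

\medskip

We can now state the main result.
No bound on the order of $H$ is assumed, and, in {\it iii}), the delays need not be known.

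\begin{theo}\label{th:rigid}
Let $G\in\SG$. Then:
\begin{enumerate}
\item If $H\in\SG$ and $\alpha_d(H)=\alpha_d(G)$ for infinitely many $d\in\SI(G)$, then $H=G$.
\item $G$ is the only plant in $\SG$ with the threshold sequence $(\alpha_d(G))_{d\in\BBN}$ if and only if this sequence is not constant.
\item If $H\in\SG$ and the sets $\{\alpha_d(G)\colon d\in\BBN\}$ and $\{\alpha_d(H)\colon d\in\BBN\}$ have infinite intersection, then $|H|=|G|$ on $\BBT$.
\end{enumerate}
\end{theo}

{\bf Proof.}
To prove {\it i}), note that {\it iv}) of Lemma \ref{lem:basic} implies that the common thresholds take infinitely many values.
All of them belong to $\SA$, and thus Lemma \ref{lem:gains} rules out $H\ne G$.

To prove {\it ii}), note that, if the sequence is not constant, then $\SI(G)$ is infinite by {\it v}) of Lemma \ref{lem:basic}, and {\it i}) applies.
If the sequence is constant, then $H(z)\isdef G(z)/z$ belongs to $\SG$ and satisfies $\alpha_d(H)=\alpha_{d+1}(G)=\alpha_d(G)$.

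To prove {\it iii}), note that the common values have infinitely many associated matches.
By Lemma \ref{lem:sporadic}, one of them is structured, and Lemma \ref{lem:struct} applies.
\hfill$\square$

\medskip

If no peak of $G$ is a root of unity, then all but finitely many delays are informative, and thus every infinite set of delays determines $G$.
Example \ref{ex:first} shows that, in general, $\SI(G)$ cannot be replaced by $\BBN$ in {\it i}).
The next example shows that the assumption on the zeros of $G$ cannot be dropped.

\begin{exam}\label{ex:zero}
Consider the two plants
\begin{equation*}
G_\pm(z)=\frac{z+1}{z^2(z\pm\frac13)},
\end{equation*}
which have a zero at $-1$, and define $P_\pm\isdef G_\pm W$.
Since $P_-(z)=P_+(-z)$, it follows from \eqref{eq:cross} that $\alpha_d(G_+)=\alpha_d(G_-)$ for all even $d$.
Furthermore,
\begin{equation*}
|P_+(e^{\jmath\theta})|^2=\frac{18\sin^2\theta}{5+3\cos\theta}
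\end{equation*}
is maximal exactly where $\cos\theta=-\frac13$.
Since $-\frac23$ is not an algebraic integer, the two peaks are not roots of unity.
The proof of {\it iii}) of Lemma \ref{lem:basic} still applies, and it shows that all delays, with at most one exception, are informative for $G_+$.
\hfill$\diamond$
\end{exam}

\section{Identification from Finitely Many Thresholds}

Fix $n\ge1$.
For $c\in\BBC^{2n}$, define
\begin{equation*}
N_c(z)\isdef\sum_{i=1}^{n}c_iz^{i-1},\quad D_c(z)\isdef z^n+\sum_{i=1}^{n}c_{n+i}z^{i-1},
\end{equation*}
and $G_c\isdef N_c/D_c$.
Let $\SO$ be the set of $c\in\BBR^{2n}$ such that $G_c$ belongs to $\SG$ and has order $n$, and write $\alpha_d(c)\isdef\alpha_d(G_c)$.
The set $\SO$ is open, and $c\mapsto G_c$ is one-to-one on $\SO$.
By the Tarski--Seidenberg theorem, $\SO$ and the functions $\alpha_d\colon\SO\to\BBR$ are semialgebraic.

The next result shows that one more threshold than the number of coefficients is enough.
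Its proof is a dimension count in the spirit of \cite{Sontag}, with Lemma \ref{lem:gains} supplying the experiments that lower the dimension.

\begin{theo}\label{th:count}
Let $n\ge1$. Then:
\begin{enumerate}
\item Let $G\in\SG_n$, and let $S$ be an infinite subset of $\SI(G)$.
There exist $d_1,\ldots,d_{2n+1}\in S$ such that $G$ is the only $H\in\SG_n$ with $\alpha_{d_i}(H)=\alpha_{d_i}(G)$ for all $i$.
Each $d_i$ can be any element of $S$ that is sufficiently large in terms of $G$, $n$, and $d_1,\ldots,d_{i-1}$.
\item For almost all $c\in\SO$, and for every set of fewer than $2n$ delays, there exists $c'\in\SO\backslash\{c\}$ that has the same thresholds as $c$ at these delays.
\end{enumerate}
\end{theo}

{\bf Proof.}
To prove {\it i}), for $c\in\BBC^{2n}$ let $z_1,\ldots,z_{n+d+1}$ be the roots of the monic polynomial
\begin{equation}\label{eq:pc}
z^{d+1}D_c(z)-\alpha_d(G)(z-1)N_c(z),
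\end{equation}
and define $R_d(c)\isdef\prod_{i,j}(1-z_iz_j)$, which is a guardian map for the unit disk \cite{STA}.
Being symmetric in the roots, $R_d$ is a polynomial in $c$.
It vanishes if and only if there exists $z\in\BBC^\times$ such that $z$ and $1/z$ are roots of \eqref{eq:pc}.

For $H\in\SG_n$ of order $m$, let $c(H)\in\BBR^{2n}$ be obtained by multiplying the numerator and denominator of $H$ by $z^{n-m}$.
For $c=c(H)$, the polynomials $D_c$ and $(z-1)N_c$ have no common nonzero root.
Hence,
\begin{equation}\label{eq:R}
R_d(c(H))=0\ \Longleftrightarrow\ \alpha_d(G)\in\SA_d(H).
\end{equation}
For each $H\ne G$, it follows from Lemma \ref{lem:gains} and {\it iv}) of Lemma \ref{lem:basic} that $R_d(c(H))\ne0$ for all sufficiently large $d\in S$.

Now, let $k\ge0$, and suppose that $d_1,\ldots,d_k$ have been chosen.
Let $E_k$ be the set of all $c(H)$ such that $H\in\SG_n\backslash\{G\}$ has the same thresholds as $G$ at these delays, and let $Y_k$ be the Zariski closure of $E_k$ in $\BBC^{2n}$.
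If $E_k$ is empty, then the remaining delays are arbitrary.
Otherwise, choose a point of $E_k$ in each of the finitely many irreducible components of $Y_k$.
For all sufficiently large $d_{k+1}\in S$, the polynomial $R_{d_{k+1}}$ is nonzero at all of these points, whereas \eqref{eq:R} implies that it vanishes on $E_{k+1}\subseteq Y_k$.
Therefore, either $Y_{k+1}$ is empty or $\dim Y_{k+1}<\dim Y_k$.
Since $\dim Y_0\le2n$, it follows that $E_{2n+1}$ is empty.

To prove {\it ii}), fix $2n-1$ delays, and consider the semialgebraic map $\SO\to\BBR^{2n-1}$ given by the thresholds at these delays.
The set of points that are alone in their fibers is semialgebraic, and the map is one-to-one on it.
This set thus has dimension at most $2n-1$ \cite[Theorem 2.8.8]{BCR} and measure zero.
There are only countably many choices of the delays.
\hfill$\square$

\medskip

The delays in Theorem \ref{th:count} depend on the plant.
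To obtain a fixed set of delays together with an error bound, we need continuity of the thresholds.
Define the continuous function $\mu\colon\SO\to\BBR$ by $\mu(c)\isdef\max_{z\in\BBT}|G_c'(z)/G_c(z)|$.

\begin{lem}\label{lem:cont}
Let $c\in\SO$ and $d\ge\mu(c)$. Then, $\alpha_d$ is continuous at $c$.
\end{lem}

{\bf Proof.}
For $\theta\in(0,2\pi)$, define $L_c(\theta)\isdef e^{-\jmath d\theta}G_c(e^{\jmath\theta})W(e^{\jmath\theta})$.
Since $W(e^{\jmath\theta})$ has argument $(\pi-\theta)/2$, the argument of $L_c$ has derivative at most $\mu(c)-d-\frac12<0$.
Choose $\theta_0$ such that $L_c(\theta_0)=1/\alpha_d(c)$.
The imaginary part of $L_c$ changes sign at $\theta_0$.
Hence, if $c_k\to c$, then there exist $\theta_k\to\theta_0$ such that $L_{c_k}(\theta_k)$ is real for all large $k$.
It follows that $\limsup_k\alpha_d(c_k)\le\alpha_d(c)$.

Next, let $\alpha\ge0$ be a limit point of the sequence $\alpha_d(c_k)$.
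Since $\BBT$ is compact, the polynomial $p_{d,\alpha}$ for $G_c$ has a root on $\BBT$.
Hence $\alpha\ne0$, and thus $\alpha\ge\alpha_d(c)$.
\hfill$\square$

\begin{theo}\label{th:holder}
Let $\SK\subset\SO$ be compact, and assume that, for all $c\in\SK$, $G_c$ is not a covering plant.
Then, there exist $\hat d\in\BBN$, $C>0$, and $\gamma>0$ such that, for all $c,c'\in\SK$,
\begin{equation}\label{eq:holder}
\|c-c'\|\le C\max_{0\le d\le\hat d}|\alpha_d(c)-\alpha_d(c')|^\gamma.
\end{equation}
\end{theo}

{\bf Proof.}
For each $c\in\SK$, {\it v}) of Lemma \ref{lem:basic} yields $d,e\ge\mu(c)$ such that $\alpha_d(c)\ne\alpha_e(c)$.
By Lemma \ref{lem:cont}, this inequality persists on a closed ball in $\SO$ centered at $c$, which thus contains no covering plant.
Replacing $\SK$ by a finite union of such balls, we may assume that $\SK$ is semialgebraic.

Fix an integer $d_0\ge\max_\SK\mu$.
For $j\ge d_0$, let $\nu_j(c)$ be the number of distinct values among $\alpha_{d_0}(c),\ldots,\alpha_j(c)$, and define $\nu_j\isdef\min_{c\in\SK}\nu_j(c)$.
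For each $m$, the sets $\{c\in\SK\colon\nu_j(c)\ge m\}$ increase with $j$, are relatively open by Lemma \ref{lem:cont}, and cover $\SK$ by Lemma \ref{lem:basic}.
Compactness thus implies that $\nu_j\to\infty$.

Next, let $\Omega$ be the set of $c\in\BBC^{2n}$ such that $N_c$ and $D_c$ are coprime and $N_c(1)D_c(1)\ne0$.
Then $\SO\subset\Omega$, and $G_cW$ has a simple zero at $1$ for all $c\in\Omega$.
For $m\ge d_0$, let $T_m$ be the set of $(c,c')\in\Omega\times\Omega$ with the following property: for each $j\in\{d_0,\ldots,m\}$, the functions $P\isdef G_cW$ and $Q\isdef G_{c'}W$ have at least $\nu_j-2n$ distinct sporadic matches with types among $(d_0,d_0),\ldots,(j,j)$.
The sets $T_m$ decrease, and Lemma \ref{lem:sporadic} implies that their intersection is empty.

To show that $T_m$ is constructible, note that \eqref{eq:struct} implies that $|k|\deg M_P=|l|\deg M_Q$, where the degrees are those of rational maps.
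Since $k$ and $l$ are coprime, it follows that $|k|,|l|\le2n+2$.
Being a sporadic match of a given type is therefore a finite Boolean combination of polynomial equations in $(c,c',z,w)$.
By Chevalley's theorem, projections of constructible sets are constructible, which gives the claim.

Now, suppose that every $T_m$ is nonempty.
The Zariski closures of the sets $T_m$ eventually equal one nonempty algebraic set.
Let $Y$ be one of its irreducible components.
Each $T_m$ then contains a nonempty Zariski-open subset of $Y$.
Since an irreducible complex variety is not a countable union of proper closed subvarieties, the sets $T_m$ have a common point, which is a contradiction.
Hence, $T_{\hat d}$ is empty for some $\hat d\ge d_0$.

Let $c,c'\in\SK$ satisfy $\alpha_d(c)=\alpha_d(c')$ for all $d\in\{d_0,\ldots,\hat d\}$, and suppose that $c\ne c'$.
For each $j\in\{d_0,\ldots,\hat d\}$, the common thresholds at $d_0,\ldots,j$ take at least $\nu_j$ distinct values.
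Choose one associated match for each value.
These matches are distinct, and, by {\it i}) of Lemma \ref{lem:gains}, fewer than $2n$ of them are structured.
Thus $(c,c')\in T_{\hat d}$, which is impossible.

It follows that the continuous semialgebraic function
\begin{equation*}
\delta(c,c')\isdef\max_{d_0\le d\le\hat d}|\alpha_d(c)-\alpha_d(c')|
\end{equation*}
vanishes on $\SK\times\SK$ only where $c=c'$.
The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} states that, if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\gamma$ for some $C,\gamma>0$.
Taking $f=\delta$ and $g=\|c-c'\|$ yields \eqref{eq:holder}.
\hfill$\square$

\section{Plants with a Delay-Independent Threshold}

It remains to decide whether covering plants exist.
Without the washout filter, a positive peak at $z=1$ would make the threshold independent of the delay.
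With it, several peaks must take turns as the delay increases.

\begin{theo}\label{th:seven}
The smallest order of a covering plant is 7. More precisely:
\begin{enumerate}
\item $\SG_6$ contains no covering plant.
\item There exist uncountably many $G\in\SG$ of order 7 such that $\alpha_d(G)=1$ for all $d\in\BBN$.
\end{enumerate}
\end{theo}

{\bf Proof.}
To prove {\it i}), let $G\in\SG_6$.
By Lemma \ref{lem:basic}, $G$ has at most six peaks, none of which is $1$.
Each conjugate pair of nonreal peaks provides at most one residue class, whose modulus is at least 3.
Each of the moduli 3 and 4 can arise from only one pair.

In the case where $-1$ is not a peak, there are at most three classes, and their union has density at most $\frac13+\frac14+\frac15<1$.
In the case where $-1$ is a peak, it provides one class modulo 2, and at most two further classes are available to cover the integers of the other parity.
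Among these integers, a class modulo $q$ has relative density at most $1/q$ for odd $q$ and at most $2/q$ for even $q$.
This bound is $\frac12$ for $q=4$ and at most $\frac13$ for all other $q\ge3$.
Since $\frac12+\frac13<1$, $G$ is not a covering plant.

To prove {\it ii}), we use the Pick-matrix construction for boundary interpolation \cite{BGR} to realize the covering system
\begin{equation}\label{eq:cover}
0\bmod2,\quad 3\bmod4,\quad 1\bmod8,\quad 5\bmod8.
\end{equation}
For $i\in\{1,\ldots,7\}$, define
\begin{gather*}
\zeta_i\isdef e^{\jmath\pi i/4},\quad s_i\isdef\frac{\zeta_i+1}{\zeta_i-1}=-\jmath\cot\frac{\pi i}{8},\\
(v_1,\ldots,v_7)\isdef(\jmath,1,\jmath,-1,-\jmath,1,-\jmath).
\end{gather*}
For $\rho>0$, define the Hermitian matrix $\Pi\in\BBC^{7\times7}$ by
\begin{equation*}
\Pi_{ii}\isdef\rho,\quad \Pi_{ik}\isdef\frac{1-\bar v_iv_k}{s_k-s_i},\ \ i\ne k.
\end{equation*}
Since each $s_i$ is imaginary and $|v_i|=1$, it follows that, for all $i$ and $k$,
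\begin{equation}\label{eq:pick}
(\bar s_i+s_k)\Pi_{ik}=1-\bar v_iv_k.
\end{equation}
For large $\rho$, $\Pi$ is positive definite.
Let $b\isdef\Pi^{-1}\mathbf1$, where $\mathbf1$ is the vector of ones.
Since $\rho b\to\mathbf1$ as $\rho\to\infty$, we may assume that every $b_i$ is nonzero.
Define
\begin{equation}
x_i(s)\isdef\frac{b_i}{s-s_i},\quad \Phi(s)\isdef\frac{\sum_iv_ix_i(s)}{1+\sum_ix_i(s)}.
\end{equation}
Then, $\Phi$ has degree at most 7, and $\Phi(s_i)=v_i$.
Replacing each index $i$ by $8-i$ conjugates $s_i$, $v_i$, and $\Pi_{ik}$, and thus also $b_i$.
Hence, $\Phi$ has real coefficients.

Next, let $s\notin\{s_1,\ldots,s_7\}$.
Combining $sx_i=s_ix_i+b_i$ with \eqref{eq:pick} and $\Pi b=\mathbf1$ gives
\begin{align*}
2(\real s)\,x^*\Pi x&=\Big|\sum_ix_i\Big|^2-\Big|\sum_iv_ix_i\Big|^2+2\real\sum_ix_i\\
&=\Big|1+\sum_ix_i\Big|^2-\Big|\sum_iv_ix_i\Big|^2-1.
\end{align*}
Therefore, $\Phi$ has no poles in the closed right half plane, and $|\Phi|\le1$ there.

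To locate the zeros of $\Phi$, note that $\cot\frac\pi8=\sqrt2+1$ and $\cot\frac{3\pi}8=\sqrt2-1$ imply that
\begin{equation}\label{eq:h}
h(s)\isdef\sum_i\frac{v_i}{s-s_i}=\frac{s^2-1}{s(s^2+1)}+\frac{4\sqrt2(s^2+1)}{s^4+6s^2+1}.
\end{equation}
For imaginary $s\notin\{s_1,\ldots,s_7\}$, the first term on the right is imaginary, and the second is real and nonzero.
Moreover, each $s_i$ is a pole of $h$.
Hence, $h(s)\prod_k(s-s_k)$ is a monic polynomial of degree 6 with no imaginary roots.
It is the limit as $\rho\to\infty$ of the polynomials $\rho\sum_iv_ix_i(s)\prod_k(s-s_k)$, which have degree at most 6.
Thus, for all large $\rho$, $\Phi$ has no zeros on the imaginary axis and has a simple zero at infinity.

Now, define
\begin{equation}
G(z)\isdef\frac{1}{z-1}\,\Phi\Big(\frac{z+1}{z-1}\Big).
\end{equation}
The map $z\mapsto(z+1)/(z-1)$ sends the exterior of the unit disk, including infinity, to the right half plane, and it sends $1$ to infinity.
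The properties of $\Phi$ thus imply that $G\in\SG_7$.
Furthermore, $P\isdef GW$ satisfies $|P|\le1$ on $\BBT$ and $P(\zeta_i)=v_i/\zeta_i$.
Hence $\alpha_\infty(G)=1$, each $\zeta_i$ is a peak, and
\begin{equation*}
\SD_{\zeta_i}=\{d\in\BBZ\colon\zeta_i^{d+1}=v_i\}.
\end{equation*}
For $i=4,2,1,3$, these are the four classes in \eqref{eq:cover}, in that order.
By Lemma \ref{lem:basic}, $\alpha_d(G)=1$ for all $d\in\BBN$, and, by {\it i}), $G$ has order 7.

Finally, $\Phi(1)$ is a continuous function of $\rho$ for large $\rho$, and $\rho\Phi(1)\to h(1)=\sqrt2$.
Hence, $\Phi(1)$ takes uncountably many values.
\hfill$\square$

\medskip

Consequently, every plant in $\SG$ of order at most 6 is determined within $\SG$ by its thresholds, and Theorem \ref{th:holder} applies to every compact $\SK\subset\SO$ when $n\le6$.
In contrast, scaling the plants in {\it ii}) shows that each covering plant shares its threshold sequence with uncountably many plants of no larger order.

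\section{Conclusions and Future Extensions}

For the plants considered in \cite{PIKB}, the dependence of the instability threshold on the delay is either trivial or encodes the entire transfer function.
The trivial case corresponds to covering systems and first occurs at order 7.
In all other cases, $2n+1$ suitably chosen thresholds identify the plant among those of order at most $n$.

The arguments do not give numerical values for the delays in Theorem \ref{th:count} or the constants in Theorem \ref{th:holder}.
Such values would be needed for a practical method, since the thresholds cluster at $\alpha_\infty(G)$ as the delay grows.
It would also be useful to know when $2n$ thresholds suffice.
Another direction is to classify the ambiguities that arise, as in Example \ref{ex:zero}, when the plant has zeros on the unit circle.

\end{document}
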